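# Sieve GLS Estimation of Multidimensional Matching Models: an Elementary Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theoretical result of Kim and Lee (2024): the sieve GLS estimator of the production technology in a multidimensional matching model is $\sqrt n$-asymptotically normal, with the efficient variance under estimated optimal weights. One three-step argument yields the convergence rate and both limit theorems. It uses no general theorem on sieve estimation, no bracketing entropy, and no Donsker class. We also show that two of the original hypotheses, on the sieve and on the estimated weights, are insufficient as printed. Once they are corrected, the original conclusions hold over the whole original smoothness range.

## 1. Introduction

In labor markets, workers supply several skills and jobs demand them in different proportions. When output is bilinear in these attributes, a single convex function determines both wages and assignments. Kim and Lee (2024) (KL henceforth) use this structure to estimate the production technology without specifying the distributions of attributes. Their main result is the limit distribution of a sieve generalized least squares (SGLS) estimator, with a given weighting matrix (their Theorem 2) and with an estimated optimal one (their Theorem 3). We follow the numbering of their revised version, whose assumptions run from 1 to 10.

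In this paper, we prove both theorems by a direct least squares argument. It rests on two observations. First, all fitted values and all their derivatives with respect to the parameters lie in one linear space, whose dimension is proportional to that of the sieve. Two elementary inequalities on this space control every random term. Second, after a change of variable, the error in the technology parameters solves a four-dimensional linear system involving only the error in the fitted values. The first-order condition then gives the limit distribution.

We obtain exactly KL's conclusions. Their hypotheses cannot be kept word for word, because the theorems would then be false. Two corrections are needed.

1. The sieve must approximate gradients at the rate $o(n^{-1/4})$. KL's Bernstein sieve, with their choice of order, does so when the Hölder exponent satisfies $m\ge3$. For $2<m<3$, we construct a model that satisfies all their assumptions and in which the estimator is not $\sqrt n$-consistent. A slightly larger order restores the theorems for every $m>2$.
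2. A uniform convergence rate for the estimated weights does not suffice by itself. We also use the fact that KL's algorithm fits the weights by series regression.

Section 2 describes the model and, for completeness, proves identification. Section 3 defines the estimator. Section 4 states the limit theorems and compares the hypotheses with KL's. Section 5 offers concluding remarks. Appendix A contains the entire proof of the theorems. Appendices B and C verify the sieve condition and give the counterexample.

### 1.1. Related literature

Bojilov and Galichon (2016) and Lindenlaub (2017) solve bilinear matching models with Gaussian attributes, a restriction that KL remove. The only earlier proof of the limit theorems that we know is KL's own. It takes the convergence rate from Theorem 3.2 of Chen (2007), with an interpolation inequality of Chen and Shen (1998), and normality from Proposition 4.4 and Lemma 4.2 of Chen (2007). Estimated weights are treated by a separate second-order expansion modeled on Ai and Chen (2003). We use none of these results.

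Our method is closest to the analysis of partially linear models (Robinson, 1988) by series, in Donald and Newey (1994) and Cattaneo, Jansson, and Newey (2018). There the bias is a product of two approximation errors, and the same mechanism drives our counterexample.

Several ingredients are standard. Lemma 1(i) is the usual variance calculation for series estimators (Newey, 1997). Lemma 1(ii) is a finite-dimensional analogue of Theorem 11.2 of Györfi et al. (2002). Step 1 of the proof uses the basic inequality of least squares (van de Geer, 2000), and Step 3 perturbs the estimator in a least favorable direction, as in Shen (1997). Step 2 makes quantitative the linearity that KL use for identification. Our contribution is to show that these few ingredients suffice.

## 2. Econometric model and identification

Worker attributes $x\sim P$ and job attributes $y\sim Q$ take values in $\mathbb R^d$. A match produces $x'A_0y+x'b_0$.

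**Assumption 1.** $P$ and $Q$ have finite second moments, $P$ is absolutely continuous, $A_0$ is invertible, and the support of $Q$ lies in no affine hyperplane.

This collects KL's Assumptions 1–3. By Brenier's theorem (Villani, 2003, Theorem 2.12), there is a convex $w_0$ whose gradient carries $P$ to the law of $A_0y$. This gradient is unique $P$-almost everywhere, and $y^*(x)=A_0^{-1}\nabla w_0(x)$ is the optimal assignment. KL model observed wages and jobs as
$$
w_i=w_0(x_i)+x_i'b_0+\varepsilon_{wi},\qquad y_i=A_0^{-1}\nabla w_0(x_i)+\varepsilon_{yi},\qquad \mathbb E[\varepsilon_i\mid x_i]=0, \tag{2.1}
$$
where $\varepsilon_i=(\varepsilon_{wi},\varepsilon_{yi}')'$.

**Theorem 1** (KL, Theorem 1). *Under Assumption 1 and (2.1), the law of the data determines $A_0$, $b_0$ and, $P$-almost everywhere, $w_0$.*

The asymptotic argument does not rely on this theorem.

## 3. Sieve-based estimation

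As in KL's asymptotic theory, let $d=2$ and $x=(x_C,x_M)'\in\mathcal X$, and let $A^{-1}=\operatorname{diag}(\kappa_C,\kappa_M)$. In particular, $\kappa_{C0}$ and $\kappa_{M0}$ are nonzero. The parameter of interest is $\theta=(\kappa_C,\kappa_M,b')'\in\Theta\subset\mathbb R^4$. Define
$$
L_\kappa h=\begin{pmatrix}h\\ \kappa_C\nabla_Ch\\ \kappa_M\nabla_Mh\end{pmatrix},\qquad
g_{\theta,w}=L_\kappa w+\begin{pmatrix}x'b\\0\\0\end{pmatrix},\qquad
B_w=\frac{\partial g_{\theta,w}}{\partial\theta'}=\begin{pmatrix}0&0&x_C&x_M\\ \nabla_Cw&0&0&0\\ 0&\nabla_Mw&0&0\end{pmatrix},
$$
and write $L=L_{\kappa_0}$. With $u_i=(w_i,y_i')'$, the model reads $u_i=g_{\theta_0,w_0}(x_i)+\varepsilon_i$.

Let $\mathcal W_n\subset C^1(\mathcal X)$ be a linear space of dimension $K_n$, and let $\mathcal C_n\subseteq\mathcal W_n$ be convex. Both are nonrandom. The leading case is $\mathcal C_n=\mathcal W_n$, and a proper subset accommodates bounds or shape restrictions. Given a symmetric matrix function $\hat\Sigma$, the SGLS estimator $(\hat\theta,\hat w)$ is any measurable solution of
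$$
\min_{(\theta,w)\in\Theta\times\mathcal C_n}\ \sum_{i=1}^n\big(u_i-g_{\theta,w}(x_i)\big)'\,\hat\Sigma(x_i)^{-1}\big(u_i-g_{\theta,w}(x_i)\big). \tag{3.1}
$$
Either $\hat\Sigma$ is a given function $\Sigma$, or it estimates one. KL's three-step procedure estimates $\Sigma_0(x)=\operatorname{Var}(\varepsilon_i\mid x_i=x)$ by series regression, using preliminary residuals.

## 4. Asymptotic theory

Write $\|f\|_2^2=\mathbb E|f(x_i)|^2$ and $\|w\|_s=\|w\|_\infty+\|\nabla_Cw\|_\infty+\|\nabla_Mw\|_\infty$. For vector or matrix functions with three rows, let $\langle f,h\rangle=\mathbb E[f'\Sigma^{-1}h]$.

For $j=1,\dots,4$, let $e_j$ be the $j$th unit vector, and let $v_j^*$ minimize $\langle Lv-B_{w_0}e_j,\,Lv-B_{w_0}e_j\rangle$ over $v\in C^1(\mathcal X)$. Set $v^*=(v_1^*,\dots,v_4^*)$ and
$$
D=(D_1,\dots,D_4)=Lv^*-B_{w_0},\qquad V_1=\langle D,D\rangle,\qquad V_2=\mathbb E[D'\Sigma^{-1}\Sigma_0\Sigma^{-1}D].
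$$
The matrix $D$ is KL's $D_{v^*}$. The normal equations for $v^*$ give
$$
\langle D,Lh\rangle=0\ \text{ for all }h\in C^1(\mathcal X),\qquad\text{and hence}\qquad\langle D,B_{w_0}\rangle=-V_1. \tag{4.1}
$$

**Assumption 2.** The data are i.i.d. and satisfy (2.1). The set $\mathcal X$ is a compact rectangle. The eigenvalues of $\Sigma(x)$ and $\Sigma_0(x)$ are bounded away from zero and infinity.

**Assumption 3.** $\Theta$ is compact, $\theta_0$ is interior to it, and $\|\hat w\|_s=O_p(1)$.

**Assumption 4.** $w_0,v_1^*,\dots,v_4^*\in C^1(\mathcal X)$, and $\mathbb E[D'D]$ is positive definite.

**Assumption 5.** (i) $K_n\log n=o(\sqrt n)$. (ii) For some $c>0$, each of the functions $h=w_0$ and $h=w_0\pm cv_j^*$ satisfies $\inf_{w\in\mathcal C_n}\|L(w-h)\|_2=o(n^{-1/4})$.

**Assumption 6.** (i) $\sup_x|\hat\Sigma(x)-\Sigma(x)|=o_p(n^{-1/4})$. (ii) The entries of $\hat\Sigma-\Sigma$ lie in a nonrandom linear space of bounded functions whose dimension is $O(\sqrt n)$.

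Assumption 2 restates KL's Assumptions 4–5. Assumption 3 follows from their Assumptions 6 and 9 when the estimator takes values in their compact parameter space, as their proofs take it to. Remark 3 removes the bound on $\hat w$ for unconstrained polynomials when $P$ has a density bounded away from zero. Assumption 4 weakens their Assumptions 7(i) and 8, which place these functions in the Hölder space $\Lambda^m(\mathcal X)$ with $m>2$.

Assumption 5 replaces their Assumption 7(ii). When $\mathcal C_n=\mathcal W_n$, part (ii) says that $w_0$ and the $v_j^*$, together with their gradients, can be approximated in mean square at the rate $o(n^{-1/4})$.

Assumption 6 is trivial when $\hat\Sigma=\Sigma$. Part (i) is KL's Assumption 10. Part (ii) holds for the weights in their procedure, fitted on $\mathcal W_n$ or on any other basis with $O(\sqrt n)$ terms: adjoin the six entries of $\Sigma$ to that basis.

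The next proposition carries the whole argument.

**Proposition 1.** *Under Assumptions 2–5 and 6(i), $|\hat\theta-\theta_0|+\|L(\hat w-w_0)\|_2=o_p(n^{-1/4})$, and*
$$
\hat\theta-\theta_0=-V_1^{-1}\,\frac1n\sum_{i=1}^nD(x_i)'\hat\Sigma(x_i)^{-1}\varepsilon_i+o_p(n^{-1/2}). \tag{4.2}
$$

The first assertion gives KL's Proposition 2, since their pseudo-distance is the weighted $L^2$ norm of $L(\hat w-w_0)+B_{w_0}(\hat\theta-\theta_0)$. The second gives both limit theorems.

**Theorem 2** (KL, Theorem 2). *Under Assumptions 2–6,*
$$\sqrt n(\hat\theta-\theta_0)\to_dN(0,V_1^{-1}V_2V_1^{-1}).$$

**Theorem 3** (KL, Theorem 3). *If Assumptions 2–6 hold with $\Sigma=\Sigma_0$, then*
$$\sqrt n(\hat\theta-\theta_0)\to_dN(0,V_0^{-1}),\qquad V_0=\mathbb E[D'\Sigma_0^{-1}D].$$

We now turn to the two corrected hypotheses. KL use tensor-product Bernstein polynomials, which span all polynomials of degrees at most $k_{Cn}$ and $k_{Mn}$ in the two variables. They require these orders to be $O(n^{1/(2m+2)})$. We read this as an exact order, since bounded orders cannot be intended.

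**Proposition 2.** *Let $P$ be absolutely continuous on a compact rectangle $\mathcal X$, and let $w_0,v_j^*\in\Lambda^m(\mathcal X)$. Let $\mathcal W_n$ be the Bernstein sieve with $k_{Cn}\asymp k_{Mn}\asymp k$, and let*
$$
\mathcal C_n=\{w\in\mathcal W_n:\|w\|_s\le R\},\qquad\|w_0\|_s<R\le\infty. \tag{4.3}
$$
*Then Assumption 5 holds if (a) $m\ge3$ and $k\asymp n^{1/(2m+2)}$, or (b) $m>2$ and $k\asymp n^{1/(2m)}$.*

Part (a) is KL's choice of order. In the range it omits, their theorems fail.

**Proposition 3.** *Let $2<m<3$, and use the Bernstein sieve with both orders equal to $\lceil n^{1/(2m+2)}\rceil$. There is a model satisfying all of KL's assumptions, with $\hat\Sigma=\Sigma=\Sigma_0$, in which $\sqrt n(\hat\theta-\theta_0)$ is not bounded in probability. This holds for every $R$ in (4.3), including $R=\infty$.*

**Remark 1** (other bases). KL's Assumption 7(ii) bounds only $\|w_n-w\|_\infty$, by $O(k^{-m})$. If the approximants are bounded in $\Lambda^m$, the interpolation inequality $\|\nabla h\|_\infty\le \mathrm{const}\cdot\|h\|_\infty^{1-1/m}\|h\|_{\Lambda^m}^{1/m}$ gives the gradient rate $O(k^{1-m})$. Assumption 5 then holds for $\mathcal C_n=\mathcal W_n$ with any basis, in case (b) and in case (a) with $m>3$.

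Some control of gradients is indispensable. Replace each basis polynomial by a sufficiently fine smoothed staircase that is flat outside a set of probability $o(1/n)$. The uniform approximation rate survives, but $\kappa$ drops out of (3.1) with probability tending to one.

**Remark 2** (arbitrary weights). Assumption 6(ii) cannot simply be deleted. Let $\zeta_i=D_1(x_i)'\Sigma(x_i)^{-1}\varepsilon_i$. Put $\hat\Sigma(x_i)^{-1}=(1+n^{-1/3}\operatorname{sign}\zeta_i)\Sigma(x_i)^{-1}$ at the sample points, and $\hat\Sigma=\Sigma$ elsewhere. For a fixed model this is a function of the data, and it satisfies Assumption 6(i). The first coordinate of the average in (4.2) is then $n^{-1/3}(\mathbb E|\zeta_i|+o_p(1))$, so $\hat\theta$ is not $\sqrt n$-consistent.

## 5. Conclusion

The limit theory of the SGLS matching estimator follows from the geometry of least squares. A dimension count gives the rate of the fitted values, one linear identity transfers it to the technology parameters, and the first-order condition gives their distribution. The argument also shows that the sieve order should be chosen with the gradient of the wage function in mind.

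## Appendix A. Technical proofs

**Proof of Theorem 1.** Suppose that $(A,b,w)$, with $w$ convex, also satisfies (2.1). The wage equation shows that $h=w-w_0+x'(b-b_0)$ vanishes $P$-almost everywhere. A gradient vanishes at every Lebesgue density point of the function's zero set at which it exists. Since $P$ is absolutely continuous, $\nabla h=0$ $P$-almost everywhere.

The job equation gives $\nabla w=Ay^*$ and $\nabla w_0=A_0y^*$. Hence the affine map $y\mapsto(A-A_0)y+b-b_0$ vanishes on the support of $Q$, and so it is zero. Thus $A=A_0$, $b=b_0$, and $w=w_0$ $P$-almost everywhere. ∎

From now on, $\mathbb E_n$ denotes the sample mean, and
$$
\|f\|_n^2=\mathbb E_n|f|^2,\qquad\langle f,h\rangle_n=\mathbb E_n[f'\hat\Sigma^{-1}h],\qquad\delta=n^{-1/4}.
$$
The symbol $\lesssim$ means inequality up to a constant. Statements about random quantities hold with probability tending to one.

**Lemma 1.** *Let $F$ be a nonrandom $N$-dimensional space of bounded measurable maps $\mathcal X\to\mathbb R^3$. Let $(x_i,\xi_i)$ be i.i.d. with $\mathbb E[|\xi_i|^2\mid x_i]\lesssim1$. Both $F$ and the law of $\xi_i$ may depend on $n$. Then, uniformly over $f\in F$,*

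*(i) $|(\mathbb E_n-\mathbb E)\,\xi'f|\le O_p\big(\sqrt{N/n}\big)\,\|f\|_2$;*

*(ii) $\|f\|_2\le2\|f\|_n+O_p\big(\sqrt{N\log n/n}\big)\,\|f\|_\infty$.*

**Proof.** (i) The elements of $F$ with $\|f\|_2=0$ form a finite-dimensional space, so almost surely they all vanish on the sample. Modulo this space, choose an $L^2(P)$-orthonormal basis $(f_l)$. By Cauchy–Schwarz, the squared left side is at most $\|f\|_2^2\sum_l\big((\mathbb E_n-\mathbb E)\xi'f_l\big)^2$. The sum has expectation $O(N/n)$.

(ii) We may assume $\|f\|_\infty=1$. Since $e^{-t}\le1-t/2$ on $[0,1]$, each fixed $h$ with $\|h\|_\infty\le1$ satisfies
$$
\mathbb E\exp(-n\|h\|_n^2)\le(1-\|h\|_2^2/2)^n\le\exp(-n\|h\|_2^2/2).
$$
By comparison of volumes, the unit ball of $(F,\|\cdot\|_\infty)$ contains a $1/n$-net of at most $(3n)^N$ points. By Markov's inequality and a union bound, with probability at least $1-1/(3n)$ every net point satisfies
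$$
\|h\|_2^2\le2\|h\|_n^2+2(N+1)\log(3n)/n.
$$
Take square roots. Passing from the nearest net point to $f$ costs at most $3/n$. ∎

**Proof of Proposition 1.** Let $F$ consist of the maps $\mathcal X\to\mathbb R^3$ whose coordinates lie in the span of
$$
x_C,\ x_M,\quad\text{and}\quad h,\ \nabla_Ch,\ \nabla_Mh\quad\text{for }h\in\mathcal W_n\cup\{w_0,v_1^*,\dots,v_4^*\}.
$$
Its dimension is $O(K_n)$, and it contains every vector function of $x$ used in the three steps below. Call $f\in F$ *small* if $\|f\|_2+\|f\|_n=o_p(\delta)$. By Markov's inequality, a nonrandom $f$ with $\|f\|_2=o(\delta)$ is small.

Apply Lemma 1(i) with $\xi=\Sigma^{-1}\varepsilon$ and with $\xi=\Sigma^{-1}D_j$. Since $\hat\Sigma^{-1}=\Sigma^{-1}+o_p(\delta)$ uniformly and $\|\varepsilon\|_n=O_p(1)$, we obtain, uniformly over $f\in F$,
$$
|\langle\varepsilon,f\rangle_n|+|\langle D,f\rangle_n-\langle D,f\rangle|\le o_p(\delta)\,(\|f\|_2+\|f\|_n). \tag{A.1}
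$$

*Step 1: the error of fit is small.* Let $\Delta=g_{\hat\theta,\hat w}-g_{\theta_0,w_0}=(\Delta_w,\Delta_C,\Delta_M)'$. By Assumption 3, $\|\Delta\|_\infty=O_p(1)$, so Lemma 1(ii) gives
$$
\|\Delta\|_2\lesssim\|\Delta\|_n+o_p(\delta). \tag{A.2}
$$
Choose a nonrandom $w_n\in\mathcal C_n$ such that $a=L(w_n-w_0)$ is small. The estimator fits at least as well as $(\theta_0,w_n)$. Together with (A.1) and (A.2), this gives
$$
\|\Delta\|_n^2\lesssim\langle\Delta,\Delta\rangle_n\le\langle a,a\rangle_n+2\langle\varepsilon,\Delta-a\rangle_n\le o_p(\delta^2)+o_p(\delta)\|\Delta\|_n.
$$
Hence $\Delta$ is small.

*Step 2: the error of fit determines the parameter error.* Because $V_1$ is nonsingular, (4.1) shows that $\|\nabla_\ell w_0\|_2>0$ for $\ell=C,M$. Therefore $\hat\kappa_\ell\ne0$, since otherwise $\Delta_\ell=-\kappa_{\ell0}\nabla_\ell w_0$, contrary to Step 1. Define
$$
\tau_\ell=\kappa_{\ell0}(\hat\kappa_\ell-\kappa_{\ell0})/\hat\kappa_\ell,\qquad\tau=(\tau_C,\tau_M,(\hat b-b_0)')'.
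$$
Then $(\hat\kappa_\ell-\kappa_{\ell0})\nabla_\ell\hat w=\tau_\ell(\nabla_\ell w_0+\Delta_\ell/\kappa_{\ell0})$, which yields the exact identity
$$
\Delta=L(\hat w-w_0)+B_{w_0}\tau+r,\qquad r=(0,\ \tau_C\Delta_C/\kappa_{C0},\ \tau_M\Delta_M/\kappa_{M0})'. \tag{A.3}
$$
By (4.1), pairing with $D$ eliminates $\hat w$:
$$
V_1\tau=-\langle D,\Delta\rangle+O(|\tau|\,\|\Delta\|_2).
$$
As $\|\Delta\|_2=o_p(\delta)$, it follows that $|\tau|=o_p(\delta)$. Moreover, $\hat\kappa_\ell-\kappa_{\ell0}=\tau_\ell/(1-\tau_\ell/\kappa_{\ell0})=\tau_\ell+o_p(\delta^2)$. Thus
$$
\hat\theta-\theta_0=-V_1^{-1}\langle D,\Delta\rangle+o_p(\delta^2). \tag{A.4}
$$
In particular, $\hat\theta-\theta_0=o_p(\delta)$. By (A.3), $L(\hat w-w_0)$ is small. This proves the first assertion.

*Step 3: the first-order condition.* Fix $j$ and $\eta\in\{c,-c\}$. Choose a nonrandom $h_n\in\mathcal C_n$ such that $L(h_n-w_0-\eta v_j^*)$ is small. The path
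$$
t\mapsto\big(\hat\theta-t\eta e_j,\ \hat w+t(h_n-\hat w)\big)
$$
is feasible for $t\ge0$ near zero, because $\hat\theta$ is interior and $\mathcal C_n$ is convex. Along it, the derivative of $g$ at $t=0$ is $H=L_{\hat\kappa}(h_n-\hat w)-\eta B_{\hat w}e_j$. Optimality gives $\langle\varepsilon-\Delta,H\rangle_n\le0$. By Step 2, every term on the right of
$$
H-\eta D_j=L_{\hat\kappa}(h_n-w_0-\eta v_j^*)-L_{\hat\kappa}(\hat w-w_0)+\eta(L_{\hat\kappa}-L)v_j^*-\eta(B_{\hat w}-B_{w_0})e_j
$$
is small. So $\langle\varepsilon-\Delta,H-\eta D_j\rangle_n=o_p(\delta^2)$, by (A.1) for $\varepsilon$ and Cauchy–Schwarz for $\Delta$.

Consequently $\eta\langle\varepsilon-\Delta,D_j\rangle_n\le o_p(\delta^2)$ for both signs of $\eta$ and all $j$. Using (A.1) once more,
$$
\langle D,\varepsilon\rangle_n=\langle D,\Delta\rangle_n+o_p(\delta^2)=\langle D,\Delta\rangle+o_p(\delta^2).
$$
Substitution in (A.4) gives (4.2). ∎

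**Proof of Theorems 2 and 3.** Let $f_j=(\hat\Sigma-\Sigma)\Sigma^{-1}D_j$. By Assumption 6(i), $\|f_j\|_\infty=o_p(\delta)$ and
$$
\hat\Sigma^{-1}D_j=\Sigma^{-1}D_j-\hat\Sigma^{-1}f_j=\Sigma^{-1}D_j-\Sigma^{-1}f_j+o_p(\delta^2)
$$
uniformly in $x$. By Assumption 6(ii), $f_j$ lies in a nonrandom space of dimension $O(\sqrt n)$. Lemma 1(i) gives $\mathbb E_n[\varepsilon'\Sigma^{-1}f_j]=O_p(\delta)\,o_p(\delta)$. We may therefore replace $\hat\Sigma$ by $\Sigma$ in (4.2).

The vectors $D(x_i)'\Sigma(x_i)^{-1}\varepsilon_i$ are i.i.d. with mean zero and variance $V_2$, so the central limit theorem proves Theorem 2. When $\Sigma=\Sigma_0$, we have $V_1=V_2=V_0$, which proves Theorem 3. ∎

## Appendix B. Bernstein polynomial sieves

As in KL, $\Lambda^m$ consists of the functions whose derivatives of order $[m]$ are Hölder continuous with exponent $m-[m]$, where $[m]$ is the largest integer strictly below $m$. We use three classical facts (Stein, 1970, Chapter VI; DeVore and Lorentz, 1993).

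- A function in $\Lambda^m$ of a rectangle extends to a function in $\Lambda^m$ of any larger rectangle.
- A periodic function in $\Lambda^r$ is uniformly within $O(k^{-r})$ of a trigonometric polynomial of degree $k$ in each variable (Jackson's theorem).
- The tensor-product de la Vallée Poussin operators $S_k$ are bounded in the supremum norm, uniformly in $k$. Their Fourier multipliers are even in each variable, lie in $[0,1]$, equal one up to degree $\lfloor k/2\rfloor$, and vanish beyond degree $k$.

**Proof of Proposition 2.** We may take $k=\min(k_{Cn},k_{Mn})$. In both cases $K_n\asymp k^2=O(n^{1/m})$, so Assumption 5(i) holds.

Rescale $\mathcal X$ to $[-\frac12,\frac12]^2$, extend $h\in\Lambda^m(\mathcal X)$ to $[-1,1]^2$, and put $\phi(s,t)=h(\cos s,\cos t)$. By evenness, $S_k\phi=h_k(\cos s,\cos t)$ for some $h_k\in\mathcal W_n$. The operator $S_k$ commutes with differentiation, and the change of variables is nonsingular over $\mathcal X$. Jackson's theorem therefore gives
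$$
\|h_k-h\|_\infty=O(k^{-m}),\qquad\|h_k-h\|_s=O(k^{1-m}). \tag{B.1}
$$
The second bound is $o(n^{-1/4})$ in case (b), and in case (a) with $m>3$.

If $m=3$, then $\phi$ has bounded weak third derivatives, and Parseval's identity gives $\|\nabla(S_k\phi-\phi)\|_{L^2}=o(k^{-2})$. Thus $k^2L(h_k-h)$ is uniformly bounded and tends to zero in Lebesgue measure. It tends to zero in $L^2(P)$ because $P$ is absolutely continuous. In case (a), $k^{-2}\asymp n^{-1/4}$, as required.

Apply this to $h=w_0$ and $h=w_0\pm cv_j^*$, with $c$ so small that $\|h\|_s<R$. By (B.1), $h_k\in\mathcal C_n$ for large $n$. ∎

**Remark 3** (no bound on $\hat w$). Suppose that $P$ has a density bounded away from zero, and that the Bernstein sieve satisfies $K_n^3\log n=o(n)$, as it does with KL's orders. Expansion in Legendre polynomials gives
$$
\|h\|_\infty\lesssim K_n\|h\|_2\qquad\text{for }h\in\mathcal W_n. \tag{B.2}
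$$
Lemma 1(ii) then yields $\|f\|_2\le3\|f\|_n$ simultaneously for all $f$ with coordinates in $\mathcal W_n$. Taking $f=\Delta-a$ proves (A.2), which was the only use of $\|\hat w\|_s=O_p(1)$. That condition can therefore be dropped in this case.

## Appendix C. A counterexample for $2<m<3$

**Proof of Proposition 3.** Let $k=\lceil n^{1/(2m+2)}\rceil$, so that $n^{-1/2}\asymp k^{-m-1}$ and $\sqrt{K_n/n}\asymp k^{-m}$. We build a model in which $w_0$ and $v_3^*$ share a component that polynomials approximate poorly.

*A rough function.* Consider the Banach space of functions $\psi\in\Lambda^{m+1}([-1,1])$ that vanish outside $[-\frac12,\frac12]$. Let $d_n(\psi)$ be the $L^2$ distance from $\psi''$ to the $k$-dimensional space of polynomials of degree below $k$. Fix a smooth nonzero $\chi$ supported in $(0,1)$. The functions
$$
k^{-m-1}\sum_{l=0}^{2k-1}\pm\,\chi(2kt+k-l)
$$
have uniformly bounded norms. Their second derivatives are sums of $2k$ orthogonal terms of equal norm, with total squared norm of order $k^{2-2m}$. On average over the signs, projection on a $k$-dimensional space captures at most half of this squared norm.

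Some choice of signs therefore has $d_n\gtrsim k^{1-m}$. Since $n^{1/4}k^{1-m}\to\infty$, the uniform boundedness principle provides a fixed $\psi$ for which $n^{1/4}d_n(\psi)$ is unbounded.

*The model.* Let $P$ be uniform on $[-1,1]^2$, and let $\theta_0=(1,1,0,0)'$ be interior to a compact $\Theta$. Define
$$
q(t)=1-\frac{\cosh t}{\cosh1}+\psi(t),\qquad\sigma^2=\frac{1+q''}{q},\qquad v(x)=x_C+q'(x_C),\qquad w_0=v+\mu|x|^2.
$$
Here $\sigma^2=1$ outside $[-\frac12,\frac12]$, including the endpoints by continuity. Scale $\psi$ down so that $q$ and $1+q''$ are positive on $[-\frac12,\frac12]$. Then $\sigma^2$ is positive and belongs to $\Lambda^{m-1}$. Take $\mu$ so large that $w_0\in\Lambda^m$ is strongly convex. Let $Q$ be the law of $\nabla w_0(x_i)$. Given $x_i$, let $\varepsilon_i$ be centered Gaussian with variance $\Sigma_0=\operatorname{diag}(1,\sigma^2(x_C),1)$.

If $p$ is a $C^1$ function of $x_C$ with $p(\pm1)=0$, then for every $h\in C^1$,
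$$
\langle(p',\sigma^2p,0)',Lh\rangle=\mathbb E[\nabla_C(ph)]=0.
$$
Taking $p=q$ shows that $v_3^*=v$. Taking for $p$ the solution of $p''-\sigma^2p=\nabla_Cw_0$ with $p(\pm1)=0$, which exists because $\sigma^2>0$, shows that $v_1^*=p'\in\Lambda^m$. The same constructions in $x_M$, with $\psi=0$ and $\sigma^2=1$, give smooth $v_4^*$ and $v_2^*$.

If $D\gamma=0$, the first row gives $v^*\gamma=\gamma_3x_C+\gamma_4x_M$. The other rows then give $\gamma_1\nabla_Cw_0=\gamma_3$ and $\gamma_2\nabla_Mw_0=\gamma_4$, so $\gamma=0$. Hence $\mathbb E[D'D]$ is positive definite. With a large closed ball of $\Lambda^m$ as parameter space, and in view of (B.1), all of KL's assumptions hold.

*The approximation error.* Let $v_n$ minimize $\langle L(h-v),L(h-v)\rangle$ over $h\in\mathcal W_n$. Put $w_n=v_n+\mu|x|^2$ and $a=L(w_n-w_0)=L(v_n-v)$. Then $a$ is orthogonal to $L\mathcal W_n$ and to $D_3$.

Averaging over $x_M$ does not increase the criterion, so $v_n$ depends on $x_C$ alone. Compare it with the univariate approximant from (B.1), using $\|h\|_\infty\le(k+1)\|h\|_2$ for univariate polynomials of degree $k$. This gives
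$$
\|a\|_2=O(k^{1-m}),\qquad\|a\|_\infty=O(k^{2-m})\to0.
$$
In particular, $w_n\in\mathcal C_n$ for large $n$. On the other hand, $\nabla_Cv$ differs from $\psi''$ by an entire function, which polynomials approximate exponentially fast. Hence $n^{1/4}\|a\|_2$ is unbounded.

*The contradiction.* Suppose that $\hat\theta-\theta_0=O_p(n^{-1/2})$, and let
$$
f=g_{\hat\theta,\hat w}-g_{\theta_0,w_n}=L(\hat w-w_n)+B_{\hat w}(\hat\theta-\theta_0).
$$
Remark 3 and comparison with $(\theta_0,w_n)$ in (3.1) give
$$
\|f\|_2^2\lesssim\langle f,f\rangle_n\le2\langle\varepsilon-a,f\rangle_n. \tag{C.1}
$$
By Cauchy–Schwarz, $\|f\|_2=O_p(1)$. Hence $\|\nabla\hat w\|_2=O_p(1)$, and
$$
\|f-L(\hat w-w_n)\|_2=O_p(n^{-1/2}). \tag{C.2}
$$
Orthogonality now gives $\langle a,f\rangle=O_p(k^{-2m})$. By Lemma 1(i), (C.1) becomes $\|f\|_2^2\le O_p(k^{-m})\|f\|_2+O_p(k^{-2m})$, so $\|f\|_2=O_p(k^{-m})$. By (C.2) and (B.2), $\|\hat w-w_n\|_s=O_p(k^{2-m})$. The constraint in (4.3) is therefore slack.

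The derivative of $g$ at the estimator in the direction $(-e_3,v_n)$ equals $D_3+a+O_p(n^{-1/2})$ uniformly in $x$. The first-order condition thus reads
$$
\langle\varepsilon-a,D_3+a\rangle_n=\langle f,D_3+a\rangle_n+O_p(n^{-1/2}).
$$
By Chebyshev's inequality, the left side is $-\langle a,a\rangle+O_p(n^{-1/2})$. By Lemma 1(i), the inner product on the right is $\langle f,D_3+a\rangle+O_p(k^{-2m})$. This is $O_p(n^{-1/2})$ by (C.2), because $D_3+a$ is orthogonal to $L\mathcal W_n$. Hence $\|a\|_2^2=O(n^{-1/2})$, a contradiction. ∎
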